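\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The multiplicative Bercovici--Pata correspondence]{The multiplicative Bercovici--Pata correspondence is exact in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical and free products of an infinitesimal triangular array obey different convergence criteria. We replace the factors by independent $N\times N$ matrices with i.i.d.\ eigenvalues and Haar unitary eigenvectors, and recover the free criteria for every fixed $N\geq3$. On the positive half-line, the free products converge if and only if the spectra of the matrix products converge in distribution, the largest eigenvalue being allowed to escape to infinity and the smallest to zero. On the unit circle, the free products converge after suitable rotations if and only if the matrix products converge in distribution modulo scalars. Both statements fail for $N=2$.
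\end{abstract}
\maketitle

\section{Introduction}

Let $G$ be one of the multiplicative groups $\R_+=(0,\infty)$ and $\T=\{z\in\C:|z|=1\}$. Throughout the paper, $\{\nu_{nk}:n\geq1,\,1\leq k\leq k_n\}$ is an \emph{infinitesimal} array of probability measures on $G$. This means that $\min_k\nu_{nk}(O)\to1$ for each neighborhood $O$ of $1$. Given constants $\alpha_n\in G$, form the classical and free multiplicative convolutions
\[
\mu_n=\nu_{n1}\circledast\cdots\circledast\nu_{nk_n}\circledast\delta_{\alpha_n},\qquad
\nu_n=\nu_{n1}\boxtimes\cdots\boxtimes\nu_{nk_n}\boxtimes\delta_{\alpha_n}.
\]
Random matrices interpolate between these two operations. Fix $N$, and let $A_{n1},\dots,A_{nk_n}$ be independent, with $A_{nk}$ distributed as
\[
U\diag(t_1,\dots,t_N)U^*.
\]
Here $U,t_1,\dots,t_N$ are independent, $U$ is Haar distributed in $U(N)$, and each $t_a$ has distribution $\nu_{nk}$. Set
\[
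P_n=\alpha_nA_{n1}^{1/2}\cdots A_{nk_n}^{1/2}A_{nk_n}^{1/2}\cdots A_{n1}^{1/2}\quad(G=\R_+),\qquad
W_n=\alpha_nA_{n1}\cdots A_{nk_n}\quad(G=\T).
\]
For $N=1$ the product has distribution $\mu_n$, while its spectral distribution tends to $\nu_n$ as $N\to\infty$.

Criteria for the weak convergence of $\nu_n$ were found by Bercovici and Pata \cite{BP2} for identically distributed rows on $\R_+$, and by Bercovici and Wang \cite{BW} in general; see also Chistyakov and G\"otze \cite{CG2} for the circle. They differ from the classical criteria in both cases. On $\R_+$, the measure $\sigma$ in the free L\'evy--Hin\v{c}in formula may charge $0$ and $\infty$, and then $\nu_n$ converges while $\mu_n$ does not \cite[Corollary 3.4]{BW}. On $\T$, a classical infinitely divisible law does not determine its L\'evy measure, and $\mu_n$ may converge while $\nu_n$ does not. It is natural to ask in which dimension the classical behavior gives way to the free one.

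We show that dimension three is enough. Fix any $N\geq3$. On $\R_+$, the sequence $\nu_n$ converges if and only if the eigenvalues $\lambda_1\geq\dots\geq\lambda_N$ of $P_n$ converge jointly in distribution, where $\lambda_1=\infty$ and $\lambda_N=0$ are permitted in the limit but the other eigenvalues must remain in $\R_+$ (Theorem \ref{thm:R}). The two masses that have no classical counterpart are escape rates. In the limit, and in the normalization of Section 2,
\[
\Prob(\lambda_1<\infty)=e^{-N\sigma(\{\infty\})},\qquad\Prob(\lambda_N>0)=e^{-N\sigma(\{0\})}.
\]
Thus the scalar correspondence fails because a $1\times1$ matrix has no eigenvalue to spare. Letting $N\to\infty$ in the limit spectra, one recovers every $\boxtimes$-infinitely divisible law on $\R_+$ (Proposition \ref{prop:largeN}).

On $\T$, the measures $\nu_n$ converge after suitable rotations if and only if $W_n$ converges in distribution in $PU(N)=U(N)/\T$, and the two Haar measures correspond to each other (Theorems \ref{thm:Haar} and \ref{thm:PU}). If one works in $U(N)$ and considers only free limits other than Haar measure, then $N=2$ already suffices (Theorem \ref{thm:U}). In each of these equivalences the limits determine one another, up to a rotation in the projective case. Examples show that the dimensions cannot be lowered.

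For sums the question does not arise, since the classical and free criteria already agree for scalars \cite{BP1,CG1}. The matrices $A_{nk}$ are borrowed from the models of that correspondence due to Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}. The work closest to ours is that of C\'ebron \cite{C}. He constructed homomorphisms $\Gamma_N$ from $\boxtimes$-infinitely divisible laws on $\T$ to laws on $U(N)$, recovered the free law as $N\to\infty$, and gave an example showing that the scalar homomorphism is not injective. Theorem \ref{thm:U} shows that, for each $N\geq2$ and away from Haar measure, $\Gamma_N$ is injective and transfers limit theorems in both directions. On the half-line, particular laws with $\sigma$ carried by an endpoint arise from products of randomly rotated projections; see \cite{Lee}. We use spherical functions and Cholesky pivots as in the work of Kieburg and K\"osters \cite{KK} and of Gorin and Sun \cite{GS}, who relate the pivots to the $S$-transform as $N\to\infty$. On the circle the main step is arithmetic, and its case $N=2$ is a simple instance of the theorem of Hall and Ruzsa on congruence preserving sequences \cite{Hall,Ruzsa}.

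Section 2 recalls the free criteria and proves an approximation common to both groups. The half-line is treated in Section 3, and the circle in Section 4.

\section{Preliminaries}

If $G=\R_+$, we set $\overline G=[0,\infty]$ and
\[
\e(x)=e^x,\qquad p(t)=\frac{t^2-1}{t^2+1},\qquad q(t)=\frac{(t-1)^2}{t^2+1}.
\]
If $G=\T$, we set $\overline G=\T$, $\e(x)=e^{ix}$, $p(t)=\Im t$ and $q(t)=1-\Re t$. In both cases $p$ and $q$ are continuous on $\overline G$, and $p(\e(x))=x+O(x^3)$, $q(\e(x))=x^2/2+O(x^4)$ as $x\to0$.

The $\boxtimes$-infinitely divisible laws on $G$ are described in \cite{BV1,BV2}. Apart from the Haar measure $m$ on $\T$, they are the measures $\nu_\boxtimes^{\gamma,\sigma}$, where $\gamma\in\R$ and $\sigma$ is a finite positive measure on $\overline G$. The pair $(\e(\gamma),\sigma)$ is unique. On $\T$, the $\Sigma$-transform of $\nu_\boxtimes^{\gamma,\sigma}$ is $\exp(-i\gamma+\int\frac{1+tz}{1-tz}\,d\sigma(t))$. On $\R_+$, its $S$-transform satisfies $S(-u)=\exp(-f_{\gamma,\sigma}(u))$, where
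\begin{equation}\label{eq:f}
f_{\gamma,\sigma}(u)=\gamma+\int_{[0,\infty]}\frac{t(1-u)-u}{1-u+tu}\,d\sigma(t),\qquad0<u<1.
\end{equation}
The integrand is bounded in absolute value by $1/(u(1-u))$. By the definition of the $S$-transform, this description means that
\begin{equation}\label{eq:kappa}
\int_0^\infty\frac{t}{t+\kappa(u)}\,d\nu_\boxtimes^{\gamma,\sigma}(t)=u,\qquad\text{where }\kappa(u)=\frac{1-u}{u}\,e^{f_{\gamma,\sigma}(u)}.
\end{equation}
In order to treat both groups at once, we have modified the half-line parameters of \cite{BW}: the sign of $\gamma$ is changed, and $\sigma$ is replaced by its image under $t\mapsto1/t$.

Let $Y_{nk}$ be a real random variable, with values in $(-\pi,\pi]$ when $G=\T$, such that $\e(Y_{nk})$ has distribution $\nu_{nk}$. Put
\[
a_{nk}=\E[Y_{nk};|Y_{nk}|<1],\qquad X_{nk}=Y_{nk}-a_{nk},
\]
and let $\nu_{nk}^\circ$ be the distribution of $\e(X_{nk})$. Then $\max_k|a_{nk}|\to0$, and $X_{nk}\to0$ in probability, uniformly in $k$. Write $\alpha_n=\e(a_n)$, and define
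\[
d\sigma_n=\sum_{k=1}^{k_n}q\,d\nu_{nk}^\circ,\qquad s_n=\sigma_n(G),\qquad
\gamma_n=a_n+\sum_{k=1}^{k_n}\Big[a_{nk}+\int p\,d\nu_{nk}^\circ\Big].
\]

\begin{thm}[\cite{BB}; {\cite[Theorems 3.3, 4.3 and 4.4]{BW}}]\label{thm:BW}\leavevmode
\begin{enumerate}
\item If $\nu_n$ converges weakly to a probability measure on $G$, then the limit is $\boxtimes$-infinitely divisible.
\item We have $\nu_n\to\nu_\boxtimes^{\gamma,\sigma}$ if and only if $\sigma_n\to\sigma$ weakly on $\overline G$ and $\e(\gamma_n)\to\e(\gamma)$.
\item For $G=\T$, we have $\nu_n\to m$ if and only if $s_n\to\infty$.
\end{enumerate}
\end{thm}

We turn to the harmonic analysis of the matrix products. Let $\be_1,\dots,\be_N$ be the standard basis of $\R^N$, and set
\[
\one=(1,\dots,1),\qquad\rho=(N-1,\dots,1,0),\qquad V(x)=\prod_{a<b}(x_a-x_b).
\]
For $l\in\C^N$ with distinct entries, assumed to be integers if $G=\T$, the expression
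\begin{equation}\label{eq:chi}
\chi_l(t)=\frac{V(\rho)}{V(l)}\,\frac{\det(t_a^{l_b})_{a,b=1}^N}{V(t)}
\end{equation}
extends to a continuous symmetric function on $G^N$ with $\chi_l(\one)=1$. We evaluate it at a matrix by inserting the eigenvalues, and we use the same notation in every dimension. Expanding the determinant along a row, we obtain for $t_1\notin\{t_2,\dots,t_N\}$
\begin{equation}\label{eq:row}
\chi_l(t)=\frac{(N-1)!}{\prod_{a>1}(t_1-t_a)}\sum_{b=1}^N\frac{t_1^{l_b}}{\prod_{c\neq b}(l_b-l_c)}\,\chi_{(l_c)_{c\neq b}}(t_2,\dots,t_N).
\end{equation}

For $G=\T$, Weyl's formula says that the $\chi_l$ are the normalized irreducible characters of $U(N)$. They satisfy $\int\chi_l(AUBU^*)\,dU=\chi_l(A)\chi_l(B)$. For $G=\R_+$, they are the spherical functions of $GL(N,\C)$; see \cite[Chapter IV]{H} or \cite{KK,GS} for the following three facts. First,
\[
\int\chi_l(A^{1/2}UBU^*A^{1/2})\,dU=\chi_l(A)\chi_l(B).
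\]
Second, the Harish-Chandra formula gives
\begin{equation}\label{eq:HC}
\chi_l(e^{x_1},\dots,e^{x_N})=\frac{H_l(x)}{H_\rho(x)},\qquad H_l(x)=\int_{U(N)}\exp\Big(\sum_{a,b}x_al_b|U_{ab}|^2\Big)\,dU,
\end{equation}
which defines $\chi_l$ for all $l\in\C^N$. Third, let $R_j(A)$ be the $j$th \emph{pivot} of a positive definite matrix $A$, that is, the quotient of its leading principal minors of orders $j$ and $j-1$. The Gelfand--Naimark formula gives
\begin{equation}\label{eq:GN}
\int_{U(N)}R_j(UAU^*)^z\,dU=\chi_{\rho+z\be_j}(A),\qquad z\in\C.
\end{equation}
Write $\Pi_n$ for $P_n$ or $W_n$. Whenever $\chi_l$ is bounded, the product formulas imply
\begin{equation}\label{eq:mult}
\E\chi_l(\Pi_n)=\chi_l(\alpha_n\one)\prod_{k=1}^{k_n}\E\chi_l(A_{nk}).
\end{equation}

For $G=\T$, we call $l$ \emph{admissible} if its entries are distinct integers, and we set $\theta(l)=\sum_al_a-\binom N2$. For $G=\R_+$, we call $l$ \emph{admissible} if its entries are distinct, $\Re l$ is a convex combination of permutations of $\rho$, and for each $a$ either $l_a=\rho_a$ or $0<\Re l_a<N-1$. In this case we define the real number $\theta(l)$ by $i\theta(l)=\sum_al_a-\binom N2$.

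For admissible $l$, the function $F_l(x)=\chi_l(\e(x_1),\dots,\e(x_N))$ is smooth and symmetric on $\R^N$, has bounded gradient, and satisfies
\[
|F_l|\leq1,\qquad F_l(x+a\one)=e^{i\theta(l)a}F_l(x).
\]
The bounds are clear on $\T$. On $\R_+$ they follow from \eqref{eq:HC}. Indeed, $H_l(x)$ is convex and symmetric in $l\in\R^N$, so that $|H_l|\leq H_{\Re l}\leq H_\rho$, and moreover $|\partial_aH_l|\leq\max_b|l_b|\,H_{\Re l}$. Since $\partial_1F_l(0)=i\theta(l)/N$, the function
\[
K_l(t)=\frac{N(\chi_l(t,1,\dots,1)-1)-i\theta(l)p(t)}{q(t)},\qquad K_l(1)=N\partial_1^2F_l(0),
\]
is bounded and continuous on $G$. When it extends continuously to $\overline G$, we write
\[
\Psi_{\gamma,\sigma}(l)=i\theta(l)\gamma+\int_{\overline G}K_l\,d\sigma.
\]

The next lemma expresses the matrix products through the quantities in Theorem \ref{thm:BW}. It does not require $s_n$ to be bounded.

\begin{lem}\label{lem:approx}
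For every admissible $l$ there are complex numbers $\varepsilon_n\to0$ such that, for large $n$,
\[
\E\chi_l(\Pi_n)=\exp\Big(i\theta(l)\gamma_n+\int_GK_l\,d\sigma_n+\varepsilon_ns_n\Big).
\]
\end{lem}

\begin{proof}
Take $n$ so large that $\max_k|a_{nk}|\leq1/2$. Write $X=X_{nk}$, $Y=Y_{nk}$ and $s=\int q\,d\nu_{nk}^\circ$. All estimates below are uniform in $k$; in particular $s=o(1)$ as $n\to\infty$. On the range of $X$ we have $\min(1,x^2)\leq Cq(\e(x))$. Let $0<\delta<1/2$. Then $|X|\leq\delta$ implies $|Y|<1$, and $\E[X;|Y|<1]=a_{nk}\Prob(|Y|\geq1)$. Hence
\begin{equation}\label{eq:trunc}
\E[X^2;|X|\leq\delta]\leq Cs,\qquad\big|\E[X;|X|\leq\delta]\big|\leq2\Prob(|X|>\delta)\leq2C\delta^{-2}s.
\end{equation}
Taking $\delta=1/4$ shows that $\int p\,d\nu_{nk}^\circ=O(s)$.

Let $\xi$ be a vector of $N$ independent copies of $X$, and set
\[
D(x)=F_l(x)-1-\sum_{a=1}^N\big(F_l(x_a\be_a)-1\big).
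\]
The function $D$ is bounded and Lipschitz, and vanishes on the coordinate axes. Near zero it equals $c\sum_{a<b}x_ax_b+O(|x|^3)$ for a constant $c$. We split $\E D(\xi)$ according to the number of indices $a$ with $|\xi_a|>\delta$, and apply \eqref{eq:trunc}.

The event with no such index contributes at most $C_\delta s^2+C'\delta s$, where $C'$ does not depend on $\delta$. The event with two or more contributes at most $C_\delta s^2$. If $a$ is the only such index, then $|D(\xi)|\leq C'\sum_{b\neq a}\min(1,|\xi_b|)$, so by independence this event contributes at most $C_\delta s\,\E\min(1,|X|)=o(s)$. Since $\delta$ is arbitrary, $\E D(\xi)=o(s)$. Therefore
\[
\E\chi_l(A_{nk})=e^{i\theta(l)a_{nk}}\E F_l(\xi)=e^{i\theta(l)a_{nk}}\Big(1+\int\big(i\theta(l)p+K_lq\big)\,d\nu_{nk}^\circ+o(s)\Big).
\]
The integral is $O(s)$, so the last factor equals the exponential of this integral plus $o(s)$. Multiply over $k$ and use \eqref{eq:mult}.
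\end{proof}

\section{Free and Matrix Products on $\R_+$}

In this section $G=\R_+$, and $N\geq3$ unless otherwise stated. An index $j$ is called \emph{inner} if $2\leq j\leq N-1$. We regard the ordered spectrum $\lambda(P_n)$ as a point of the locally compact space
\[
\W=\{\lambda\in[0,\infty]^N:\ \lambda_1\geq\dots\geq\lambda_N,\ \lambda_2<\infty,\ \lambda_{N-1}>0\}.
\]
This space is the disjoint union of four strata $\W_J$, on which the set $J=\{a:0<\lambda_a<\infty\}$ is constant. Each $J$ contains all the inner indices.

\begin{lem}\label{lem:boundary}
For admissible $l$, the function $\chi_l$ extends continuously to $\W$, and hence $K_l$ extends continuously to $[0,\infty]$. A probability measure on $\W$ is determined by the integrals of these functions $\chi_l$.
\end{lem}

\begin{proof}
Let a point with all its entries in $\R_+$ tend to $\lambda\in\W_J$. Apply \eqref{eq:row} to the variable that tends to $\infty$, if there is one, and then to the variable that tends to $0$, if there is one. In the first expansion only a term with $l_b=N-1$ survives in the limit, and in the second only a term with $l_b=0$. By admissibility, this requires $b=1$ and $b=N$, respectively. The second expansion also leaves a factor $\pm\prod_{a\in J}\lambda_a^{-1}$, which lowers the remaining exponents by one. The limit therefore exists, and it equals
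\begin{equation}\label{eq:bdry}
\chi_l(\lambda)=\begin{cases}C_J(l)\,\chi_{l'}\big((\lambda_a)_{a\in J}\big)&\text{if $l_a=\rho_a$ for all $a\notin J$},\\0&\text{otherwise}.\end{cases}
\end{equation}
Here $l'=(l_a-\min_{b\in J}\rho_b)_{a\in J}$, and $C_J(l)$ is a nonzero constant divided by a product of differences $l_a-l_b$. This proves the first assertion. Note that $C_J(\rho)=1$, because $\chi_\rho\equiv1$.

Let $\eta$ be a finite signed measure on $\W$ that annihilates every admissible $\chi_l$. We show that $\eta$ vanishes on $\W_J$, by descending induction on $M=|J|$. Let $c$ be the average of $(\rho_a)_{a\in J}$, and choose distinct real numbers $(y_a)_{a\in J}$. Define $l_a=c+iy_a$ for $a\in J$, and $l_a=\rho_a$ for $a\notin J$. Then $0<c<N-1$, the vector $l$ is admissible, and $l'=\frac{M-1}2\one+iy$. By \eqref{eq:bdry}, $\chi_l$ vanishes on $\W_{J'}$ unless $J'\supset J$. The induction hypothesis and \eqref{eq:HC}, used in dimension $M$, give
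\[
\int_{\W_J}H_{iy}(x)\,w(x)\,d\eta=0,\qquad x=(\log\lambda_a)_{a\in J},
\]
where $w=H_{(M-1)\one/2}/H_\rho$ takes values in $(0,1]$. By continuity, this holds for every $y\in\R^J$. The left side is the Fourier transform, at a Hermitian matrix with eigenvalues $y$, of the image of $w\,d\eta\otimes dU$ under $(x,U)\mapsto U\diag(x)U^*$. That image is therefore zero. Passing to ordered eigenvalues, we get $w\,d\eta=0$ on $\W_J$.
\end{proof}

Let $L_1,\dots,L_N$ be independent of each other and of everything else, with $\Prob(L_a>\kappa)=1/(1+\kappa)$ for $\kappa>0$. Denote by $T_j(\lambda)$ the $j$th largest of the numbers $\lambda_aL_a$. Then
\begin{equation}\label{eq:sandwich}
\lambda_j\min_aL_a\leq T_j(\lambda)\leq\lambda_j\max_aL_a.
\end{equation}
The variables $1/(1+L_a)$ are uniform on $(0,1)$. Thus $T_j(\one)=(1-Z_j)/Z_j$, where $Z_j$ has the beta distribution with parameters $j$ and $N-j+1$, and
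\begin{equation}\label{eq:beta}
\E T_j(\one)^z=N\binom{N-1}{j-1}\mathrm B(j-z,N-j+1+z)\neq0,\qquad|\Re z|<1.
\end{equation}
The following identity is a probabilistic counterpart of the contour integral for $\chi_{\rho+z\be_j}$ in \cite[Theorem 3.2]{GS}.

\begin{lem}\label{lem:order}
For inner $j$, $\theta\in\R$ and $\lambda\in\W$, we have
\[
\E T_j(\lambda)^{i\theta}=\chi_{\rho+i\theta\be_j}(\lambda)\,\E T_j(\one)^{i\theta}.
\]
Consequently, the sequence $R_j(P_n)$ is tight in $\R_+$ if and only if $\lambda_j(P_n)$ is.
\end{lem}

\begin{proof}
The vector $\rho+i\theta\be_j$ is admissible, so both sides are continuous on $\W$. We may thus assume that the $\lambda_a$ are distinct points of $\R_+$. Let $d=N-j+1$ and $0<\Re z<1$. By \eqref{eq:chi} and Cramer's rule, $\chi_{\rho+z\be_j}(\lambda)$ equals, up to a factor independent of $\lambda$, the coefficient of $x^{d-1}$ in the polynomial of degree less than $N$ which interpolates
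\[
x^{d-1+z}=\frac{\sin\pi z}{\pi}\int_0^\infty\frac{x^d}{x+\kappa}\,\kappa^{z-1}\,d\kappa
\]
at $\lambda_1,\dots,\lambda_N$. Write $Q(x)=\prod_a(x+\lambda_a)=\sum_rc_rx^r$. The interpolating polynomial of $x^d/(x+\kappa)$ is
\[
\frac{x^d-(-\kappa)^dQ(-x)/Q(\kappa)}{x+\kappa}.
\]
Expanding at $x=0$, we see that its coefficient of $x^{d-1}$ is $\sum_{r<d}c_r\kappa^r/Q(\kappa)$. Now $c_r\kappa^r/Q(\kappa)$ is the probability that exactly $r$ of the numbers $\lambda_aL_a$ are at most $\kappa$. The sum is therefore $\Prob(T_j(\lambda)>\kappa)$. Integration in $\kappa$ gives $\chi_{\rho+z\be_j}(\lambda)=c(z)\,\E T_j(\lambda)^z$ with $c(z)$ independent of $\lambda$, and letting $\lambda\to\one$ identifies $c(z)$. The resulting identity extends analytically to $|\Re z|<1$.

The distribution of $P_n$ is invariant under unitary conjugation. By \eqref{eq:GN}, the variables $R_j(P_n)T_j(\one)$ and $T_j(\lambda(P_n))$ therefore have the same distribution. The last assertion follows from \eqref{eq:sandwich}.
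\end{proof}

For inner $j$ and real $\theta$, set
\[
\beta_{j,\theta}(u)=\frac{u^{j-1-i\theta}(1-u)^{N-j+i\theta}}{\mathrm B(j-i\theta,N-j+1+i\theta)},\qquad0<u<1.
\]
This function has integral one. Because $j$ is inner, $\beta_{j,\theta}(u)/(u(1-u))$ is bounded.

\begin{lem}\label{lem:pivot}
Let $j$ be inner.
\begin{enumerate}
\item If $\theta\neq0$, then $\max_{[0,\infty]}\Re K_{\rho+i\theta\be_j}<0$.
\item We have
\[
\Psi_{\gamma,\sigma}(\rho+i\theta\be_j)=i\theta\int_0^1f_{\gamma,\sigma}(u)\beta_{j,\theta}(u)\,du,\qquad\theta\in\R.
\]
\item The function $\theta\mapsto\exp\Psi_{\gamma,\sigma}(\rho+i\theta\be_j)$ is continuous and determines $(\gamma,\sigma)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $l=\rho+i\theta\be_j$. We have $U\diag(t,1,\dots,1)U^*=I+(t-1)vv^*$, with $v$ uniform on the unit sphere. The $j$th pivot of this matrix is
\[
R(t)=\frac{1+(t-1)w_j}{1+(t-1)w_{j-1}},\qquad w_j=|v_1|^2+\dots+|v_j|^2.
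\]
Since $j$ is inner, $(w_{j-1},w_j)$ has a density on the set $0<w_{j-1}<w_j<1$. Hence $R(t)$ extends continuously to $t\in[0,\infty]$ with values in $\R_+$, and its distribution has no atoms when $t\neq1$. By \eqref{eq:GN}, for such $t$ and for $\theta\neq0$,
\[
\Re K_l(t)=-\frac{N\,\E[1-\cos(\theta\log R(t))]}{q(t)}<0.
\]
The limit at $t=1$ is $-N\theta^2\E|v_j|^4<0$. This proves (1).

For (2), let $t\in\R_+$ and $u=1/(1+\kappa)$. Conditioning on $L_2,\dots,L_N$ gives
\[
\Prob(T_j(t,1,\dots,1)>\kappa)-\Prob(T_j(\one)>\kappa)=\frac{(t-1)u(1-u)}{1-u+tu}\binom{N-1}{j-1}u^{j-1}(1-u)^{N-j}.
\]
Integrate against $i\theta\kappa^{i\theta-1}\,d\kappa$, and use Lemma \ref{lem:order} and \eqref{eq:beta}. We obtain
\[
N(\chi_l(t,1,\dots,1)-1)=i\theta\int_0^1\frac{t-1}{1-u+tu}\,\beta_{j,\theta}(u)\,du.
\]
The identity
\[
\frac{t-1}{1-u+tu}=p(t)+\frac{t(1-u)-u}{1-u+tu}\,q(t)
\]
now shows that $K_l(t)$ is $i\theta$ times the integral of the kernel in \eqref{eq:f} against $\beta_{j,\theta}$. This remains true at $t=0,1,\infty$ by dominated convergence, and (2) follows from Fubini's theorem.

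By (2), the exponent in (3) is continuous and vanishes at $\theta=0$, so it is determined by its exponential. In turn it determines the Fourier transform, in the variable $\log((1-u)/u)$, of the finite signed measure $f_{\gamma,\sigma}(u)u^{j-1}(1-u)^{N-j}\,du$. It thus determines $f_{\gamma,\sigma}$, and hence $(\gamma,\sigma)$.
\end{proof}

\begin{thm}\label{thm:R}
Let $\{\nu_{nk}\}$ be an infinitesimal array on $\R_+$, let $\alpha_n\in\R_+$, and fix $N\geq3$ and an inner index $j$. The following conditions are equivalent.
\begin{enumerate}
\item The sequence $\nu_n$ converges weakly to a probability measure on $\R_+$.
\item The spectra $\lambda(P_n)$ converge in distribution in $\W$.
\item The pivots $R_j(P_n)$ converge in distribution in $\R_+$.
\end{enumerate}
Each of the three limits determines the other two. If the limit in \textup{(1)} is $\nu_\boxtimes^{\gamma,\sigma}$, then the limit in \textup{(2)} is the unique probability measure $\Lambda_N^{\gamma,\sigma}$ on $\W$ such that
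\begin{equation}\label{eq:Lambda}
\int_\W\chi_l\,d\Lambda_N^{\gamma,\sigma}=\exp\Psi_{\gamma,\sigma}(l)\qquad\text{for all admissible }l.
\end{equation}
\end{thm}

\begin{proof}
Suppose that (1) is true. By Theorem \ref{thm:BW}, $\sigma_n\to\sigma$ and $\gamma_n\to\gamma$ for some pair $(\gamma,\sigma)$. Lemmas \ref{lem:approx} and \ref{lem:boundary} give $\E\chi_l(P_n)\to\exp\Psi_{\gamma,\sigma}(l)$ for every admissible $l$. In particular, for every inner index $a$,
\begin{equation}\label{eq:pivotlimit}
\E R_a(P_n)^{i\theta}\to\exp\Psi_{\gamma,\sigma}(\rho+i\theta\be_a),\qquad\theta\in\R.
\end{equation}
The limit is continuous in $\theta$, so every inner pivot converges in distribution in $\R_+$. By Lemma \ref{lem:order}, $\lambda_2(P_n)$ and $\lambda_{N-1}(P_n)$ are tight in $\R_+$. The sets $\{\lambda_2\leq M,\ \lambda_{N-1}\geq1/M\}$ are compact in $\W$, so $\lambda(P_n)$ is tight. Each weak cluster point of its distributions satisfies \eqref{eq:Lambda}, and Lemma \ref{lem:boundary} shows that there is only one. This proves (2).

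If (2) holds with limit $\Lambda$, then $\E R_j(P_n)^{i\theta}\to\int\chi_{\rho+i\theta\be_j}\,d\Lambda$. The limit is continuous in $\theta$ by Lemma \ref{lem:order}, and (3) follows.

Suppose now that (3) is true, and let $\varphi(\theta)=\lim_n\E R_j(P_n)^{i\theta}$. This function is continuous and $\varphi(0)=1$. If $s_n\to\infty$ along a subsequence, Lemmas \ref{lem:approx} and \ref{lem:pivot}(1) would give $\varphi(\theta)=0$ for all $\theta\neq0$. Hence $s_n$ is bounded. Consider a subsequence along which $\sigma_n$ converges weakly on $[0,\infty]$ to some $\sigma$. Along it, Lemma \ref{lem:approx} gives
\[
e^{i\theta\gamma_n}\to\varphi(\theta)\exp\big(-\Psi_{0,\sigma}(\rho+i\theta\be_j)\big),\qquad\theta\in\R.
\]
For small $\delta>0$ the right side has a nonzero integral over $[0,\delta]$, whereas the integral of the left side has modulus at most $2/|\gamma_n|$. So $\gamma_n$ is bounded along this subsequence. It follows that the whole sequence $(\gamma_n,\sigma_n)$ is relatively compact. Each cluster point $(\gamma,\sigma)$ satisfies $\exp\Psi_{\gamma,\sigma}(\rho+i\theta\be_j)=\varphi(\theta)$, and by Lemma \ref{lem:pivot}(3) there is only one such point. Theorem \ref{thm:BW} yields (1).

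The limits determine each other by \eqref{eq:Lambda}, \eqref{eq:pivotlimit} and Lemma \ref{lem:pivot}(3).
\end{proof}

Condition (3) concerns products of independent scalars. For a probability measure $\nu$ on $\R_+$, let $\widetilde\nu$ be the distribution of the middle pivot of the $3\times3$ random matrix associated with $\nu$. By \eqref{eq:GN} and \eqref{eq:mult}, Theorem \ref{thm:R} says that $\nu_n$ converges if and only if the classical convolutions $\widetilde\nu_{n1}\circledast\cdots\circledast\widetilde\nu_{nk_n}\circledast\delta_{\alpha_n}$ converge. No restriction on $\sigma$ is needed.

Note also that $\Lambda_N^{\gamma,\sigma}$ exists for every pair $(\gamma,\sigma)$, as one sees by taking $k_n=n$, $\alpha_n=1$ and $\nu_{nk}=\nu_\boxtimes^{\gamma/n,\sigma/n}$.

\begin{cor}\label{cor:escape}
Under the assumptions of Theorem \ref{thm:R}, the sequence $\nu_n$ is tight in $\R_+$ if and only if the single eigenvalue $\lambda_j(P_n)$ is tight in $\R_+$. Under $\Lambda_N^{\gamma,\sigma}$, the events $\{\lambda_1<\infty\}$ and $\{\lambda_N>0\}$ are independent, with probabilities $e^{-N\sigma(\{\infty\})}$ and $e^{-N\sigma(\{0\})}$, respectively.
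\end{cor}

\begin{proof}
For the first assertion, apply Theorem \ref{thm:R} to subsequences and use Lemma \ref{lem:order}.

For the second, let $l=\rho-\varepsilon\be_a+\varepsilon\be_b$, where $0<\varepsilon<1/2$ and $(a,b)$ is $(1,2)$, $(2,N)$ or $(1,N)$. This vector is admissible, and $\theta(l)=0$. By \eqref{eq:bdry}, as $\varepsilon\to0$ the function $\chi_l$ tends pointwise to the indicator of $\{\lambda_1<\infty\}$, of $\{\lambda_N>0\}$, or of their intersection, respectively. Accordingly, $K_l$ tends to $-N$ times the indicator of $\{\infty\}$, $\{0\}$ or $\{0,\infty\}$. These functions $K_l$ are uniformly bounded, since $|\chi_l|\leq1$ and $F_l(x)$ is jointly smooth in $(l,x)$. Let $\varepsilon\to0$ in \eqref{eq:Lambda}.
\end{proof}

We do not know whether convergence in distribution of $\lambda_j(P_n)$ alone implies the convergence of $\nu_n$.

To see what happens in lower dimensions, take $\alpha_n=1$ and
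\[
\nu_{nk}=\Big(1-\frac2n\Big)\delta_1+\frac1n\big(\delta_n+\delta_{1/n}\big),\qquad n\geq3.
\]
If $k_n=n$, then $\gamma_n=0$ and $\sigma_n\to\delta_0+\delta_\infty$, so $\nu_n$ converges. With probability bounded away from zero, one eigenvalue of one factor equals $n$ and all the other eigenvalues of the factors equal $1$. The same is true with $1/n$ in place of $n$. Hence, for $N\leq2$, no eigenvalue of $P_n$ is tight in $\R_+$.

On the other hand, for $N=2$, allowing both eigenvalues to escape makes condition (2) too weak. Strict concavity of the logarithm gives $\E\log R_1(A_{nk})=-\E\log R_2(A_{nk})>0$ for the same measures $\nu_{nk}$. By \eqref{eq:GN} and \eqref{eq:mult}, $R_a(P_n)$ is distributed as $\prod_kR_a(A_{nk})$. Also $\lambda_1\geq R_1$ and $\lambda_2\leq R_2$. If $k_n$ grows fast enough, the law of large numbers shows that $\lambda(P_n)\to(\infty,0)$ in probability, while $s_n\to\infty$ and $\nu_n$ does not converge.

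We finish this section by letting the dimension grow in the limit spectra.

\begin{prop}\label{prop:largeN}
Let $\gamma\in\R$, let $\sigma$ be a finite positive measure on $[0,\infty]$, and let $\lambda$ have distribution $\Lambda_N^{\gamma,\sigma}$. As $N\to\infty$, the measures $\frac1N\sum_a\delta_{\lambda_a}$ converge weakly on $[0,\infty]$, in probability, to $\nu_\boxtimes^{\gamma,\sigma}$.
\end{prop}

\begin{proof}
Let $j=\lfloor uN\rfloor$ with $0<u<1$. For large $N$, Lemmas \ref{lem:order} and \ref{lem:pivot}(2) give
\[
\E T_j(\lambda)^{i\theta}=\E T_j(\one)^{i\theta}\,\exp\left(i\theta\,\frac{\E[f_{\gamma,\sigma}(Z_j)T_j(\one)^{i\theta}]}{\E T_j(\one)^{i\theta}}\right).
\]
We have $Z_j\to u$ in probability. Moreover, $f_{\gamma,\sigma}(Z_j)$ is bounded in $L^2$, because $1/(Z_j(1-Z_j))$ is. Hence the right side tends to $\kappa(u)^{i\theta}$, and $T_j(\lambda)\to\kappa(u)$ in probability. The function $\kappa$ is a decreasing bijection of $(0,1)$ onto $\R_+$, by \eqref{eq:kappa}. Applying the preceding conclusion at points on either side of $u$, we obtain
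\[
\frac1N\#\{a:\lambda_aL_a>\kappa(u)\}\to u\qquad\text{in probability}.
\]
Given $\lambda$, the left side has mean $\frac1N\sum_a\lambda_a/(\lambda_a+\kappa(u))$ and variance at most $1/N$. This mean therefore converges in probability to the integral in \eqref{eq:kappa}. The constants and the functions $t/(t+\kappa)$, $\kappa>0$, span a dense subspace of $C[0,\infty]$, and the result follows.
\end{proof}

\section{Free and Matrix Products on $\T$}

We now take $G=\T$ and $N\geq2$, and write $[W_n]$ for the image of $W_n$ in $PU(N)$. The distributions of $W_n$ and $[W_n]$ are invariant under conjugation. On a compact group, such distributions are determined by the integrals of the irreducible characters, and they converge if and only if these integrals do. The normalized irreducible characters of $PU(N)$ are the $\chi_l$ with $\theta(l)=0$.

\begin{lem}\label{lem:neg}
If $\chi_l$ belongs to a representation of dimension greater than one, then $\max_\T\Re K_l<0$.
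\end{lem}

\begin{proof}
We have $\chi_l(t,1,\dots,1)=\sum_rc_rt^r$, a finite sum with $c_r\geq0$ and $\sum_rc_r=1$. If its real part were $1$ at some $t\neq1$, the kernel of the representation would contain the nonscalar matrix $\diag(t,1,\dots,1)$. Being a closed normal subgroup, the kernel would contain $SU(N)$, and the dimension would be one. Thus $\Re K_l(t)<0$ for $t\neq1$. In particular $c_0<1$, so $K_l(1)=-N\sum_rc_rr^2<0$ as well.
\end{proof}

The parameter $l$ is now discrete, so $\exp\Psi_{\gamma,\sigma}(l)$ determines $\Psi_{\gamma,\sigma}(l)$ only modulo $2\pi i\Z$. The next lemma removes this ambiguity. For $h:\Z\to\C$, write $\Delta h(y)=h(y+1)-h(y)$, and denote the divided difference of order $r$ at distinct integers by
\[
h[y_0,\dots,y_r]=\sum_{a=0}^r\frac{h(y_a)}{\prod_{b\neq a}(y_a-y_b)}.
\]

\begin{lem}\label{lem:rigid}
Let $h:\Z\to\C$ be such that $\Delta^{N+1}h$ is bounded. Assume one of the following.
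\begin{enumerate}
\item $N=2$, and $h[l_1,l_2]\in\Z$ for all distinct integers $l_1,l_2$.
\item $N\geq3$, and $h[l_1,\dots,l_N]\in\Z$ for all distinct integers $l_1,\dots,l_N$ with sum $\binom N2$.
\end{enumerate}
Then $\Delta^{N+1}h$ is constant.
\end{lem}

\begin{proof}
If $y_0<\dots<y_r$, and $y\in(y_0,y_r)$ is an integer different from these nodes, then
\[
(y_r-y_0)h[y_0,\dots,y_r]=(y-y_0)h[y_0,\dots,y_{r-1},y]+(y_r-y)h[y,y_1,\dots,y_r].
\]
By induction on $y_r-y_0$, every divided difference of order $r$ is a convex combination of values of $\Delta^rh/r!$. Those of order $N+1$ are therefore bounded. The recursion for divided differences then gives
\begin{equation}\label{eq:decay}
|h[y_0,\dots,y_{N+2}]|\leq\frac{C}{\max_ay_a-\min_ay_a}.
\end{equation}
We will also use the following rule. Applying $\Delta^r$ to one argument $y$ of a divided difference multiplies it by $r!$ and replaces the node $y$ by $y,y+1,\dots,y+r$, provided that all the nodes remain distinct.

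Assume (1), and fix $b$. For large $a$, the number $6h[b,b+1,b+2,b+3,a]$ is a third difference of integers, and by \eqref{eq:decay} it tends to zero as $a\to\infty$. It is thus zero for large $a$. This means that $h(a)$ eventually agrees with the polynomial of degree at most three which interpolates $h$ at $b,\dots,b+3$. That polynomial is then independent of $b$, so it equals $h$ everywhere.

Assume (2). Fix a set $S$ of $N-3$ integers, and an integer $b_0$ greater than all the elements of $S$. Put $g(y)=h[y,S]$ for $y\notin S$. Given $a$ and $b$, let $c=\binom N2-\sum_{y\in S}y-a-b$, and define
\[
\Phi(a,b)=g[a,b,c]=h[a,b,c,S].
\]
For $b_0\leq b\leq b_0+8$ and large $a$, the nodes are distinct and $\Phi(a,b)\in\Z$. Let $D_1,D_2,D_3$ be the difference operators in $(a,b)$ with steps $(1,0)$, $(0,1)$, $(-1,1)$. These steps leave fixed $b$, $a$ and $c$, respectively. If $\Delta_1,\Delta_2,\Delta_3$ denote differences in the first three arguments of $h[\cdot,\cdot,\cdot,S]$, then for $0\leq r\leq3$ and $b_0\leq b\leq b_0+5$,
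\[
D_1^rD_2^{3-r}\Phi(a,b)=(\Delta_1-\Delta_3)^r(\Delta_2-\Delta_3)^{3-r}h[a,b,c-3,S].
\]
The right side is a linear combination, with fixed coefficients, of divided differences of order $N+2$ whose nodes include $a$ and $b$. It tends to zero as $a\to\infty$, by \eqref{eq:decay}. The left side is an integer, so it vanishes for $a\geq a_0$, say. By Newton's formula, $\Phi$ agrees with a polynomial of total degree at most two on $\{a\geq a_0,\ b_0\leq b\leq b_0+5\}$. On this set we have
\[
(a-b)(a-c)(b-c)\Phi(a,b)=(b-c)g(a)-(a-c)g(b)+(a-b)g(c).
\]
Apply $D_1D_2^3D_3^2$ at the point $(a_0+2,b_0)$. The left side is a polynomial of degree at most five, so it is annihilated. On the right, $D_2^2$ annihilates the first term and $D_3^2$ annihilates the third. The operator $D_1$ turns the second term into $-2g(b)$, on which $D_2$ and $D_3$ both act as $\Delta$. Hence $\Delta^5g(b_0)=0$.

Since $b_0$ was arbitrary, $g$ is a polynomial of degree at most four to the right of $S$ (on all of $\Z$ if $S$ is empty). Now $h(y)$ is the sum of $g(y)\prod_{x\in S}(y-x)$ and the interpolating polynomial of $h$ on $S$. It is therefore a polynomial of degree at most $N+1$ to the right of $S$. The set $S$ can be placed arbitrarily far to the left, and the lemma follows.
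\end{proof}

\begin{lem}\label{lem:unique}
For $N\geq2$, the numbers $\exp\Psi_{\gamma,\sigma}(l)$, with $l$ admissible, determine $e^{i\gamma}$ and $\sigma$. For $N\geq3$, those with $\theta(l)=0$ already determine $\sigma$.
\end{lem}

\begin{proof}
For $t\in\T\setminus\{1\}$ and $y\in\Z$, set
\[
h_t(y)=\frac{N!}{q(t)}\left[(t-1)^{1-N}\Big(t^y-\sum_{r=0}^{N-1}\binom yr(t-1)^r\Big)-ip(t)\binom yN\right].
\]
We have $t-1-ip(t)=-q(t)$ and $(t-1)^2=-2tq(t)$. Together with the binomial series, these identities show that $h_t(y)$ extends continuously to $t=1$. The second one also gives
\[
\Delta^{N+1}h_t(y)=-2N!\,t^{y+1}.
\]
By \eqref{eq:row}, the divided difference of $y\mapsto t^y$ at $l_1,\dots,l_N$ is $(t-1)^{N-1}\chi_l(t,1,\dots,1)/(N-1)!$. The divided difference of $\binom yr$ at the same nodes is $0$ for $r<N-1$, is $1/(N-1)!$ for $r=N-1$, and is $\theta(l)/N!$ for $r=N$. Therefore $h_t[l_1,\dots,l_N]=K_l(t)$.

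Suppose that $(\gamma,\sigma)$ and $(\gamma',\sigma')$ give the same numbers, where for $N\geq3$ we assume this only when $\theta(l)=0$. Define $h$ by
\[
2\pi i\,h(y)=i(\gamma-\gamma')N!\binom yN+\int_\T h_t(y)\,d(\sigma-\sigma')(t).
\]
Then $2\pi i\,h[l_1,\dots,l_N]=\Psi_{\gamma,\sigma}(l)-\Psi_{\gamma',\sigma'}(l)$, and $\Delta^{N+1}h(y)$ is a fixed nonzero multiple of $\int t^{y+1}\,d(\sigma-\sigma')$. Lemma \ref{lem:rigid} applies, and shows that all the Fourier coefficients of $\sigma-\sigma'$ are equal. Thus $\sigma-\sigma'=c\delta_1$ with $c$ real.

Choose a nontrivial character $\chi_l$ of $PU(N)$; its representation has dimension greater than one. Comparing absolute values gives $c\,\Re K_l(1)=0$, so $c=0$ by Lemma \ref{lem:neg}. Once $\sigma$ is known, any $l$ with $\theta(l)=1$ determines $e^{i\gamma}$.
\end{proof}

\begin{thm}\label{thm:U}
Let $\{\nu_{nk}\}$ be an infinitesimal array on $\T$, let $\alpha_n\in\T$, and fix $N\geq2$. The following conditions are equivalent.
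\begin{enumerate}
\item The sequence $\nu_n$ converges weakly to a measure other than $m$.
\item The matrices $W_n$ converge in distribution, and the limit is not invariant under multiplication by $SU(N)$.
\end{enumerate}
The two limits determine each other. If the first is $\nu_\boxtimes^{\gamma,\sigma}$, then the integral of $\chi_l$ against the second is $\exp\Psi_{\gamma,\sigma}(l)$.
\end{thm}

\begin{proof}
If (1) holds, then Theorem \ref{thm:BW} and Lemma \ref{lem:approx} give $\E\chi_l(W_n)\to\exp\Psi_{\gamma,\sigma}(l)$ for every admissible $l$. So $W_n$ converges in distribution. The trace has nonzero mean under the limit, which excludes invariance under $SU(N)$.

Suppose that (2) holds, with limit $\Gamma$. If $s_n\to\infty$ along a subsequence, then $\Gamma$ annihilates all the irreducible characters of dimension greater than one, by Lemmas \ref{lem:approx} and \ref{lem:neg}. It then has the same character integrals as its convolution with the Haar measure of $SU(N)$, and so it equals this convolution, contrary to (2). Hence $s_n$ is bounded, and the sequence $(e^{i\gamma_n},\sigma_n)$ is relatively compact. Every cluster point $(e^{i\gamma},\sigma)$ satisfies $\exp\Psi_{\gamma,\sigma}(l)=\int\chi_l\,d\Gamma$ for all admissible $l$. By Lemma \ref{lem:unique}, there is just one cluster point, and it is determined by $\Gamma$. Theorem \ref{thm:BW} completes the proof.
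\end{proof}

The limit in (2) is the law $\Gamma_N(\nu_\boxtimes^{\gamma,\sigma})$ of C\'ebron's model, as one sees by computing character integrals from \cite[Theorem 2]{C} and \cite[Theorem 3.1]{BG}. It remains to include Haar measure among the limits.

\begin{thm}\label{thm:Haar}
Let $\{\nu_{nk}\}$ be an infinitesimal array on $\T$, let $\alpha_n\in\T$, and fix $N\geq2$. Then $\nu_n\to m$ if and only if the distribution of $[W_n]$ converges to the Haar measure of $PU(N)$.
\end{thm}

\begin{proof}
If $s_n\to\infty$, then $\E\chi_l(W_n)\to0$ for every nontrivial character $\chi_l$ of $PU(N)$, by Lemmas \ref{lem:approx} and \ref{lem:neg}. If $s_n$ is bounded along a subsequence, then Lemma \ref{lem:approx} shows that each $|\E\chi_l(W_n)|$ is eventually bounded away from zero along it. Now apply Theorem \ref{thm:BW}(3).
\end{proof}

\begin{thm}\label{thm:PU}
Let $\{\nu_{nk}\}$ be an infinitesimal array on $\T$, let $\alpha_n\in\T$, and fix $N\geq3$. The following conditions are equivalent.
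\begin{enumerate}
\item There exist $\zeta_n\in\T$ such that $\nu_n\boxtimes\delta_{\zeta_n}$ converges weakly.
\item The sequence $[W_n]$ converges in distribution in $PU(N)$.
\end{enumerate}
The limit in \textup{(2)} and the rotation class of the limit in \textup{(1)} determine each other.
\end{thm}

\begin{proof}
A rotation changes $\gamma_n$ at will and does not affect $\sigma_n$. By Theorem \ref{thm:BW}, condition (1) therefore holds if and only if either $s_n\to\infty$ or $\sigma_n$ converges weakly to some $\sigma$. In the first case $[W_n]$ tends to Haar measure, by Theorem \ref{thm:Haar}. In the second, $\E\chi_l(W_n)\to\exp\Psi_{0,\sigma}(l)\neq0$ whenever $\theta(l)=0$. Thus (1) implies (2).

Suppose that (2) holds, with limit $\Gamma$. If $\Gamma$ is Haar measure, then $\nu_n\to m$ by Theorem \ref{thm:Haar}. Otherwise the same theorem, applied to subsequences, shows that $s_n$ is bounded. Every weak cluster point $\sigma$ of $\sigma_n$ satisfies $\exp\Psi_{0,\sigma}(l)=\int\chi_l\,d\Gamma$ whenever $\theta(l)=0$. By Lemma \ref{lem:unique}, $\sigma_n$ converges to a measure determined by $\Gamma$. This proves (1) and the last assertion.
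\end{proof}

The example in \cite[Section 2.3]{C} shows that the dimensions in Theorems \ref{thm:U} and \ref{thm:PU} cannot be lowered. Take $k_n=n$, $\alpha_n=1$ and
\[
\nu_{nk}=\Big(1-\frac\pi n\Big)\delta_1+\frac\pi n\,\delta_{(-1)^ni},\qquad n\geq4.
\]
Then $\sigma_n=\pi\delta_{(-1)^ni}$, so no sequence of rotations of $\nu_n$ converges. For $N=1$, we have $\E W_n^r=\exp(\pi((\pm i)^r-1))+o(1)$ for $r\in\Z$, and the main term does not depend on the sign. Thus $W_n$ converges in distribution, to a law with nonzero mean. For $N=2$ and $\theta(l)=0$, we have $\chi_l(t,1)=\chi_l(1,\bar t)$, so $K_l(i)=K_l(-i)$. By Lemma \ref{lem:approx}, $[W_n]$ converges in distribution in $PU(2)$.

\end{document}
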